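# Repeated roots in a discrete-time group-arrival batch-service queue: the largest multiplicity and the least number of distinct roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch-service queues of capacity $b$ are commonly solved through the $b$ roots of a characteristic equation in the closed unit disc. For the discrete-time group-arrival queue with batch-size-dependent service and vacations, Pradhan and Nandy assume that these roots are simple. We determine how badly this assumption can fail when the traffic intensity $\rho\in(0,1)$ is fixed, $b\to\infty$, and the arrival and service distributions may depend on $b$. The largest possible multiplicity is asymptotic to $\sqrt\rho\,b$. The least possible number of distinct roots has exact order $(\log b)^3$. The extremal examples have an arrival in almost every slot. For any fixed arrival process, however, suitable service distributions still produce a multiplicity proportional to $b$. With bounded groups and phase-type service of bounded order, the number of distinct roots is $b-O(1)$.

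## 1. Introduction

Batch-service queues describe channels, vehicles and machines that handle several customers at once. Since Bailey [1] and Neuts [2], a standard way to solve them has been to derive a probability generating function (pgf) with denominator $x^b-K(x)$. Here $b$ is the server capacity and $K$ is the pgf of the number of arrivals during the service of a full batch. The unknowns in the numerator are found from the roots of $x^b=K(x)$ in $|x|\le1$, which we call the *inner roots*.

The method is easiest when these roots are distinct. Chaudhry, Harris and Marchal [3] gave sufficient conditions and computational evidence for distinctness. Janssen and van Leeuwaarden [4] gave explicit representations of the roots under a zero-freeness condition on $K$. It is known that repeated roots can occur, and the theory of Gail, Hantler and Taylor [5] allows them. In analysis, Borwein, Erdélyi and Kós [6] bounded the multiplicity of zeros under size constraints on the coefficients, and Bergweiler and Eremenko [7] described the limiting zero distributions of polynomials with positive coefficients.

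Pradhan and Nandy [8] applied the method to the $Geo^X/G_n^{(a,b)}/1$ queue with single and multiple vacation. They allow general group-size and service distributions, but they extract the joint distribution of queue length and server content assuming $b$ simple inner roots. This raises the question of how much of that assumption the model itself guarantees. We know of no earlier determination of the largest multiplicity, or of the least number of distinct roots, at a given traffic intensity.

Let $M(b,\rho)$ and $N(b,\rho)$ denote these two quantities, taken over all queues of this model with capacity $b$ and traffic intensity $\rho$. For fixed $\rho\in(0,1)$ and large $b$, we prove that

$$
M(b,\rho)=(\sqrt\rho+o(1))\,b,\qquad
c_1\frac{(1-\rho)^2}{\rho}(\log b)^3\le N(b,\rho)\le \frac{c_2}{\rho}(\log b)^3,
$$

where $c_1,c_2>0$ are absolute constants. The arrival process in the extremal examples depends on $b$, so we also give results for fixed arrival processes and for bounded groups.

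Section 2 explains the consequences for computation and Section 3 describes the model. Section 4 derives the basic constraints on the roots. Sections 5 and 6 prove the two main results, and Section 7 treats bounded groups. Examples appear in Section 8 and the conclusion in Section 9.

## 2. Practical relevance of repeated roots

The numerator of the bivariate pgf in [8] contains $b$ unknown probabilities. Each distinct inner root other than $1$ supplies one linear equation, and normalization supplies one more. Substituting the roots therefore yields only as many equations as there are distinct roots. By Theorem 6.1, this number can be of order $(\log b)^3$ at any fixed traffic intensity, but not of smaller order.

The usual remedy is to require the first $m-1$ derivatives of the numerator to vanish at a root of multiplicity $m$; see [5]. By Theorem 5.1, the highest derivative that this remedy can call for has order $(\sqrt\rho+o(1))b$. These statements concern the determination of the unknowns. The form of the pgf is unaffected.

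## 3. Model description

- *Arrival process.* In each slot, independently, a group arrives with probability $\lambda\in(0,1)$. Its positive size has pgf $G$ and finite mean $\bar g$. Put $\bar\lambda=1-\lambda$ and $A(x)=\bar\lambda+\lambda G(x)$.

- *Service process.* Batches contain between $a$ and $b$ customers. A batch of size $r$ needs a positive number of slots, with pgf $S_r^*$ and finite mean $s_r$.

- *Vacation process.* If fewer than $a$ customers remain after a service, the server follows the single or the multiple vacation rule.

- *Traffic intensity.* We assume $\rho=\lambda\bar g s_b/b<1$.

- *Characteristic equation.* Put $K(x)=S_b^*(A(x))$ and $D(x)=x^b-K(x)$. Then $K(0)>0$ and $K'(1)=\rho b$.

The threshold $a$, the vacations and the service times of smaller batches do not enter $D$. They are arbitrary throughout.

For any pgf $K$ with $K(0)>0$ and $K'(1)<b$, the function $x^b-K(x)$ has exactly $b$ zeros in $|x|\le1$, counted with multiplicity, and those on $|x|=1$ are simple [9]. We denote the distinct inner roots by $x_1,\dots,x_k$ and their multiplicities by $m_1,\dots,m_k$. The *root polynomial* is

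$$P(x)=\prod_{i=1}^k(x-x_i)^{m_i}.$$

Thus $M(b,\rho)$ is the largest possible $m_i$ and $N(b,\rho)$ is the least possible $k$, over all $\lambda,G,S_b^*$ with the given $b$ and $\rho$.

## 4. Governing constraints on the roots

We need two lemmas. The first identifies the possible root polynomials by the classical ladder-height argument.

**Lemma 4.1.** *A polynomial $P$ is the root polynomial of some queue with capacity $b$ and traffic intensity $\rho$ if and only if $P(x)=x^b-q(x)$, where $q$ is a pgf with*

$$\deg q<b,\qquad q(0)>0,\qquad q'(1)\le\rho b. \tag{1}$$

*Every such $P$ is realized with $S_b^*(z)=z$ and groups of size at most $b$.*

**Proof.** Let $Z_0=b$ and $Z_{n+1}=Z_n-b+Y_{n+1}$, where the $Y_n$ are independent with pgf $K$. Let $\tau$ be the first $n$ with $Z_n<b$. The drift is negative, so $1\le E\tau<\infty$. Put $q(x)=Ex^{Z_\tau}$. Then $\deg q<b$ and $q(0)\ge K(0)>0$. Telescoping gives

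$$x^b-q(x)=D(x)\,E\sum_{n<\tau}x^{Z_n-b},\qquad |x|\le1 .$$

All $b$ inner roots are zeros of the left side, which therefore equals $P$. Dividing by $x-1$ and letting $x\uparrow1$ gives $b-q'(1)=b(1-\rho)E\tau$. Hence $q'(1)\le\rho b$.

Conversely, given (1), choose $\vartheta\in[0,1)$ so that $K=(1-\vartheta)q+\vartheta x^b$ has mean $\rho b$. Take $S_b^*(z)=z$, $\lambda=1-K(0)$ and $G=(K-K(0))/\lambda$. Then $D=(1-\vartheta)(x^b-q)$. ∎

Define

$$p(x)=\frac{1-|x|^2}{|1-x|^2}=\operatorname{Re}\frac{1+x}{1-x}.$$

We use a form of Julia's lemma. If a pgf $f$ has zeros $z_1,\dots,z_n$ in the open unit disc, repeated at most according to multiplicity, then

$$\sum_j p(z_j)\le f'(1). \tag{2}$$

Indeed, Schwarz's lemma gives $f(t)\le\prod_j|(t-z_j)/(1-\bar z_jt)|$ for $0<t<1$. Both sides equal $1$ at $t=1$, and (2) compares their derivatives there.

We also use the Schwarz–Pick inequality. If $F$ is analytic with positive real part in the unit disc, then

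$$|F'(y)/F(y)|\le 2/(1-|y|^2). \tag{3}$$

**Lemma 4.2.** *The inner roots satisfy*

$$\sum_{i:\,m_i\ge2}(m_i-1)\,p(x_i)\le\rho b, \tag{4}$$

$$\Big|\sum_i m_i\,p(yx_i)-b\Big|\le\frac{4|y|}{1-|y|^2}\le\frac2{1-|y|}\qquad(|y|<1), \tag{5}$$

$$\frac{1-|x_i|}{1+|x_i|}\ge\frac{(\sqrt{m_i}-1)^2}{b}. \tag{6}$$

**Proof.** Write $P=x^b-q$, and let $Z$ have pgf $q$. The polynomial $R=xP'-bP=E[(b-Z)x^Z]$ has nonnegative coefficients and vanishes to order at least $m_i-1$ at $x_i$. Moreover,

$$\frac{R'(1)}{R(1)}=\frac{bEZ-EZ^2}{b-EZ}\le EZ\le\rho b.$$

Applying (2) to $R/R(1)$ proves (4).

The function $F(y)=\prod_i(1-x_iy)^{m_i}=1-Ey^{b-Z}$ has positive real part in $|y|<1$. Since

$$\sum_i m_ip(yx_i)=b-2\operatorname{Re}\big(yF'(y)/F(y)\big),$$

inequality (5) follows from (3).

For (6), we may assume $m_i\ge2$. Put $r=|x_i|\in(0,1)$, $\alpha=(1-r)/(1+r)$, $\beta=\sqrt{\alpha/b}$ and $t=(1-\beta)/(1+\beta)$. Take $y=t\bar x_i/r$ in (5) and keep only the $i$th term. As $4t/(1-t^2)\le1/\beta$, we get

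$$m_i\le\frac{1-tr}{1+tr}\Big(b+\frac1\beta\Big)\le(\alpha+\beta)\Big(b+\frac1\beta\Big)=(\sqrt{\alpha b}+1)^2 .\qquad∎$$

## 5. The largest multiplicity of an inner root

**Theorem 5.1.** *For all $b\ge1$ and $\rho\in(0,1)$,*

$$M(b,\rho)\le\big(1+\rho^{1/4}b^{1/2}\big)^2 .$$

*For fixed $\rho$, $M(b,\rho)/b\to\sqrt\rho$ as $b\to\infty$.*

**Proof.** Suppose $m_i\ge2$. Since $p(x)\ge(1-|x|)/(1+|x|)$, inequalities (4) and (6) give

$$(\sqrt{m_i}-1)^4\le(m_i-1)(\sqrt{m_i}-1)^2\le\rho b^2 .$$

This proves the upper bound.

For the lower bound, put $\kappa=\sqrt\rho$ and fix $c\in(0,\kappa)$. For large $b$, we construct a root of multiplicity at least $cb-2$. The coefficients of $q$ will be rescaled Lagrange extrapolation weights. Their nodes follow the limiting zero distribution of the Meixner polynomials [10], whose required properties we derive directly.

*Step 1: the density of the nodes.* Define $\theta>0$ by $\tanh(\theta/2)=\kappa$. Using the principal branch, put

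$$w(z)=\cosh\theta-\frac{c\sinh\theta}{z},\qquad \Gamma(z)=\theta-\operatorname{arccosh}w(z).$$

The function $w$ increases on $(0,\infty)$, with $w(c\kappa)=-1$ and $w(c/\kappa)=1$. Hence $\Gamma$ is analytic off $[0,c/\kappa]$ and real on the rest of the real axis. Also, $\Gamma(z)\sim c/z$ at infinity, and $-\pi<\operatorname{Im}\Gamma<0$ in the upper half-plane. The Nevanlinna representation and Stieltjes inversion give

$$\Gamma(z)=\int_0^{c/\kappa}\frac{f(s)\,ds}{z-s},\qquad 0<f\le1\text{ on }(0,c/\kappa),\qquad\int f=c .$$

Put $U(t)=\int\log|t-s|f(s)\,ds$ and $\Phi(t)=\theta t-U(t)$. For $t>0$, we have $\Phi'(t)=\operatorname{Re}\operatorname{arccosh}w(t)$. This is zero on $[c\kappa,c/\kappa]$ and positive elsewhere. Thus $\Phi$ is nondecreasing, is constant on $[c\kappa,c/\kappa]$, and satisfies $\Phi(1)>\Phi(c/\kappa)$.

*Step 2: a root of multiplicity $m$.* Choose $m\in\{\lfloor cb\rfloor-1,\lfloor cb\rfloor\}$ with $b-m$ odd. For $0\le j<m$, define $t_j$ by $\int_0^{t_j}f=j/b$, and put

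$$n_j=j+2\lfloor(bt_j-j)/2\rfloor .$$

Since $f\le1$, the numbers $bt_j-j$ are nondecreasing. Consequently,

$$0=n_0<\dots<n_{m-1}\le bc/\kappa<b,\qquad n_j\equiv j\pmod 2,\qquad |n_j-bt_j|<2 .$$

Let

$$\ell_j=\prod_{l\ne j}\frac{b-n_l}{n_j-n_l},\qquad \pi_j=|\ell_j|\,r^{\,b-n_j},\qquad q(x)=\sum_j\pi_jx^{n_j},$$

where $r>0$ is chosen so that $q(1)=1$.

The sign of $\ell_j$ is $(-1)^{m-1-j}=(-1)^{b-n_j}$, so $\pi_j=\ell_j(-r)^{b-n_j}$. For $0\le h<m$, Lagrange interpolation gives

$$\Big(x\frac d{dx}\Big)^h\big(x^b-q(x)\big)\Big|_{x=-r}=(-r)^b\Big(b^h-\sum_j\ell_jn_j^h\Big)=0 .$$

So $-r$ is a zero of $x^b-q$ of multiplicity at least $m$.

*Step 3: the mean of $q$.* Uniformly in $j$,

$$b^{-1}\log|\ell_j|=U(1)-U(n_j/b)+o(1). \tag{7}$$

To see this, note that $b^{-1}\sum_l\delta_{n_l/b}$ converges weakly to $f(s)\,ds$. For fixed $\eta>0$, the integrals of the Lipschitz kernels $\log\max(|t-s|,\eta)$ therefore converge uniformly for $t\in[0,1]$. This truncation changes $U(t)$ by at most $2\eta$, because $f\le1$. It changes each normalized sum over $l\ne j$ by at most $2\eta$, because the nodes are distinct integers. Letting $\eta\downarrow0$ proves (7).

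With $\varepsilon_b=\theta+\log r$, equation (7) becomes

$$b^{-1}\log\pi_j=\Phi(n_j/b)-\Phi(1)+\varepsilon_b(1-n_j/b)+o(1).$$

Some $\pi_j$ is at least $1/b$. It follows that $\liminf\varepsilon_b\ge\Phi(1)-\Phi(c/\kappa)>0$.

Fix $\delta>0$ with $c\kappa+2\delta<\min(\rho,c/\kappa)$. For large $b$, there is a node with $n_l/b\in[c\kappa,c\kappa+\delta]$. Since $\Phi$ is constant on $[c\kappa,c/\kappa]$, every node with $n_j/b\ge c\kappa+2\delta$ satisfies

$$\pi_j\le\pi_j/\pi_l\le\exp(-\varepsilon_b\delta b+o(b)).$$

Hence $q'(1)\le(c\kappa+2\delta)b+o(1)<\rho b$. Also $q(0)=\pi_0>0$, so Lemma 4.1 applies. Letting $c\uparrow\sqrt\rho$ completes the proof. ∎

Linear growth persists when the arrival process is prescribed.

**Theorem 5.2.** *Fix $\lambda$, $G$ and $\rho\in(0,1)$. There is $c>0$ such that, for every large $b$, some finitely supported service distribution gives traffic intensity $\rho$ and an inner root of multiplicity at least $cb$.*

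**Proof.** Choose $x_0$ with $|x_0|<1$, $A'(x_0)\ne0$ and $z_0=A(x_0)$ nonreal. Let $\chi$ be the local inverse of $A$ with $\chi(z_0)=x_0$. Take a small closed disc about $z_0$, inside the open unit disc and off the real axis, on which $|\chi|\le\sigma<1$. Extend $\chi$ to the conjugate disc by reflection.

Put $\omega(z)=(z-z_0)(z-\bar z_0)$ and $m=\lceil cb\rceil$. Integrating over the boundaries of the two discs, define

$$h(z)=\frac1{2\pi i}\oint\frac{\omega(\zeta)^m-\omega(z)^m}{(\zeta-z)\,\omega(\zeta)^m}\,\frac{\chi(\zeta)^b}{\zeta}\,d\zeta .$$

By Hermite's formula, $h$ is the real polynomial of degree less than $2m$ that agrees with $\chi(z)^b/z$ to order $m$ at $z_0$ and $\bar z_0$. On the unit circle, $|h|\le C^m\sigma^b$ for a constant $C$ independent of $m$ and $b$. Its coefficients obey the same bound.

Pólya's theorem states that a polynomial positive on $[0,\infty)$ has positive coefficients after multiplication by a large power of $1+z$ [11, Theorem 56]. So $\omega$ divides a polynomial pgf $\Pi$ whose coefficients are all at least some $\delta\in(0,1)$. The coefficients of $\Pi^m$ through degree $2m$ are then at least $\delta^m$.

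For small $c$ and large $b$, we have $C^m\sigma^b\le\delta^m/4$. Thus

$$S_b^*(z)=z\Big[h(z)+(1-h(1))\,\Pi(z)^m\,\frac{1+W(z)}2\Big]$$

is a pgf for every polynomial pgf $W$. For $W=1$ its mean is $O(m)$, which is below $\rho b/(\lambda\bar g)$ if $c$ is small. Choose $W$ to raise the mean to exactly this value. By construction, $S_b^*(A(x))-x^b$ vanishes to order at least $m$ at $x_0$. ∎

## 6. The least number of distinct inner roots

**Theorem 6.1.** *There are absolute constants $c_1,c_2>0$ such that, for every $\rho\in(0,1)$ and all $b\ge b_0(\rho)$,*

$$c_1\frac{(1-\rho)^2}{\rho}(\log b)^3\le N(b,\rho)\le\frac{c_2}\rho(\log b)^3 .$$

Throughout this section, $L=\log b$ and $b$ is large in terms of $\rho$. Implied constants are absolute.

### 6.1. The lower bound

We may assume $k\le b^{1/8}$, since otherwise the bound holds. Call $x_i$ *heavy* if $m_i\ge b^{1/4}$ and $|x_i|\ge1/2$. Let $\sum^*$ denote summation over the heavy roots.

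The first lemma shows that heavy roots accumulate near $1$. The second shows that each has many distinct roots nearby, as measured by the pseudohyperbolic distance.

**Lemma 6.2.** *If $k\le b^{1/8}$, then $\sum^* m_i/|1-x_i|\ge(1-\rho)bL/80$.*

**Proof.** Let $0\le y\le1-b^{-1/2}$. For $|x|<1$, we have $|1-yx|\ge y|1-x|$, and therefore

$$p(yx)\le\frac{1-y^2}{|1-yx|^2}+p(x).$$

In (5), discard every root with $m_i<b^{1/4}$ and one copy of every other root. This removes at most $b^{3/8}$ terms, each at most $2b^{1/2}$. Using (4), we obtain

$$\sum_{m_i\ge b^{1/4}}m_i\frac{1-y^2}{|1-yx_i|^2}\ge(1-\rho)b-4b^{7/8}\ge\frac{(1-\rho)b}2 .$$

Divide by $1-y^2$ and integrate over the stated range of $y$. The right side gives at least $(1-\rho)bL/8$. On the left, $3|1-yx|\ge|1-x|+1-y$, so

$$\int_0^1\frac{dy}{|1-yx|^2}\le\frac9{|1-x|}.$$

Thus $\sum_{m_i\ge b^{1/4}}m_i/|1-x_i|\ge(1-\rho)bL/72$. Roots with $|x_i|<1/2$ contribute at most $2b$, which proves the lemma. ∎

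**Lemma 6.3.** *If $k\le b^{1/8}$, every heavy root $x_i$ satisfies*

$$\sum_{j=1}^k\frac{(1-|x_i|^2)(1-|x_j|^2)}{|1-\bar x_jx_i|^2}\ge\frac L{100}.$$

**Proof.** Change variables by $z=(x-x_i)/(1-\bar x_ix)$. Let $a_j$ be the image of $x_j$, and let $a_0=-x_i$ be the image of $0$. The required sum equals $\sum_{j=1}^k(1-|a_j|^2)$.

As a function of $z$, the quotient $P(x)/x^b$ has positive real part in $|z|>1$, including infinity. Its logarithmic derivative is

$$\Psi(z)=\sum_{j=1}^k\frac{m_j}{z-a_j}-\frac b{z-a_0}.$$

Applying (3) in the variable $1/z$ gives $|\Psi(z)|\le2/(|z|^2-1)$. Put $R=1+1/k$ and

$$B(z)=\prod_{j=0}^k\frac{R(z-a_j)}{R^2-\bar a_jz}.$$

The product $B\Psi$ is analytic in $|z|\le R$ and has modulus at most $k$ on the boundary. Hence $|B\Psi|\le k$ throughout this disc.

Let $0<t<1/4$, with no $a_j$ on the circle $|z|=Rt$. This circle encloses $a_i=0$ but not $a_0$, so the enclosed residues of $\Psi$ sum to at least $m_i$. At some point of the circle, therefore, $|\Psi|\ge m_i$ and $|B|\le k/m_i\le b^{-1/8}$.

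Put $\sigma_j=|a_j|/R$. On the circle, the $j$th factor of $B$ has modulus at least $|t-\sigma_j|/(1-t\sigma_j)$. Consequently,

$$\sum_{j=0}^k\log\frac{1-t\sigma_j}{|t-\sigma_j|}\ge\frac L8. \tag{8}$$

For $0\le\sigma\le1$, we have

$$\int_0^{1/4}\log\frac{1-t\sigma}{|t-\sigma|}\,dt\le2(1-\sigma).$$

Indeed, if $\sigma\ge1/2$, the integrand is at most $5(1-\sigma)$. Otherwise the integral is at most $2\int_0^{1/8}\log(1/u)\,du<1$.

Integrating (8) gives $\sum_{j=0}^k(1-\sigma_j)\ge L/64$. Since $1-\sigma_j\le1-|a_j|^2+1/(k+1)$, the required sum is at least $L/64-2\ge L/100$. ∎

**Proof of the lower bound in Theorem 6.1.** We first claim that

$$\sum\nolimits^* m_i\frac{1-|y|^2}{|1-yx_i|^2}\le12b\qquad(|y|\le1). \tag{9}$$

If $|y|\le1-1/b$, then (5) bounds the sum by $3b$. Otherwise, move $y$ radially to $y'$ with $|y'|=1-1/b$. By (6), heavy roots satisfy $1-|x_i|\ge1/b$, so $|1-y'x_i|\le2|1-yx_i|$. The sum at $y$ is thus at most four times the sum at $y'$. This proves (9).

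Sum (9) over $y=\bar x_1,\dots,\bar x_k$ and apply Lemma 6.3. This gives

$$\sum\nolimits^*\frac{m_i}{1-|x_i|^2}\le\frac{1200\,bk}{L}.$$

By Lemma 6.2, the Cauchy–Schwarz inequality and (4),

$$\Big(\frac{(1-\rho)bL}{80}\Big)^2\le\Big(\sum\nolimits^* m_ip(x_i)\Big)\Big(\sum\nolimits^*\frac{m_i}{1-|x_i|^2}\Big)\le2\rho b\cdot\frac{1200\,bk}L .$$

Solving for $k$ proves the lower bound. ∎

### 6.2. The construction

We start from a polynomial whose roots, with few exceptions, fit into $O(L^2/\rho)$ small discs. We merge the roots in each disc into $O(L)$ distinct points, and then restore the coefficient conditions (1). The merging step rests on a power-sum estimate of the kind proved by Buckholtz [12].

**Lemma 6.4.** *Let $J\ge1$ be an integer. Any finite multiset in $|z|\le1$ can be replaced by a multiset of the same size in $|z|\le3$ that has the same first $J$ power sums and at most $2J$ distinct elements. If the original elements are real, the replacement can be taken invariant under conjugation.*

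**Proof.** Write the size as $\mu J+e$ with $0\le e<J$, and leave $e$ elements unchanged. If $\mu\ge1$, denote the others by $z_1,\dots,z_{\mu J}$. For $|y|<1$, put

$$H(y)=\prod_i(1-z_iy)^{1/\mu},\qquad H(0)=1.$$

Then $(1-|y|)^J\le|H(y)|\le2^J$. Let $T$ be the Taylor polynomial of $H$ through degree $J$. For $|y|\le1/3$, Cauchy's estimate gives

$$|H(y)-T(y)|\le\tfrac12(2/3)^J<|H(y)| .$$

So $T(y)=\prod_{l=1}^J(1-w_ly)$ with all $|w_l|<3$. Take each $w_l$ exactly $\mu$ times. Since $T^\mu\equiv H^\mu\pmod{y^{J+1}}$, the first $J$ power sums agree. If the $z_i$ are real, so is $T$. ∎

**Proof of the upper bound in Theorem 6.1.**

*Step 1: the initial polynomial.* Put $n=\lfloor\rho b/(4L)\rfloor$ and

$$Q(x)=\prod_{\substack{d=2,4,8,\dots\\ d\le n}}\Big(\frac{1+x+\dots+x^{d-1}}d\Big)^{\lfloor n/d\rfloor},\qquad P_0(x)=x^b-Q(x).$$

This is a discrete form of Ingham's product [13]. The pgf $Q$ has degree at most $n\log_2n\le\rho b/2$ and mean at most $\rho b/4$. It has no zeros in the open unit disc. In particular, Lemmas 4.1 and 4.2 apply to $P_0$.

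If $|x|\le1$ and $|1-x|\ge8/n$, one of the indices satisfies $4\le d|1-x|<8$. For that $d$, the expression in parentheses has modulus at most $1/2$. Hence

$$|Q(x)|\le2^{-n|1-x|/16}. \tag{10}$$

Also, $-\log Q(0)\le2n\log2$. Harnack's inequality for $-\log|Q|$ gives $|Q(x)|\ge2^{-6n}>2^{-b}$ when $|x|\le1/2$. Thus every root $\xi$ of $P_0$ has $1/2<|\xi|\le1$.

Now combine $|\xi|^b=|Q(\xi)|$, inequality (10), and $\log(1/|\xi|)\le2(1-|\xi|)$. With $\varepsilon=n/(50b)$, which has order $\rho/L$, we obtain

$$\varepsilon|1-\xi|\le\max\{1/b,\;1-|\xi|\}. \tag{11}$$

The first term in the maximum covers the case $|1-\xi|<8/n$.

*Step 2: merging the roots.* Put $\Delta=40L/b$. Leave unchanged all roots with $1-|\xi|<\Delta$, including the root $1$. By (11), they lie within $s=\Delta/\varepsilon<1$ of $1$. Each contributes at least $1/(4s)$ to the sum in (5) at $y=1-s$. Their number is therefore at most $4bs+8=O(L^2/\rho)$.

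Divide the other roots into $O(L)$ layers $h\le1-|\xi|<2h$, where $h=\Delta,2\Delta,4\Delta,\dots$. By (11), each layer lies in an annular sector of width $h$ and length $O(h/\varepsilon)$. Any $(h/60)$-separated subset of a layer has $O(1/\varepsilon)$ elements.

In each layer, choose a maximal such subset among the real roots and another among the roots in the upper half-plane. Use conjugates for the lower half-plane. Assigning each root to a nearest chosen point of its own layer and class gives $O(L^2/\rho)$ clusters. Each cluster lies in a disc with a root $\xi_\nu$ as centre and radius

$$r_\nu=(1-|\xi_\nu|)/60 .$$

After translating and scaling, apply Lemma 6.4 to each cluster with $J=\lceil7\log_2b\rceil$. Use conjugate replacements for conjugate clusters. The result is a real monic polynomial $P_1$ of degree $b$, with $P_1(1)=0$ and $O(L^3/\rho)$ distinct roots.

*Step 3: the effect of merging.* Put $E_0=P_0/(x-1)$ and $E_1=P_1/(x-1)$. The coefficients $e_0,\dots,e_{b-1}$ of $E_0$ are the partial sums of the coefficients of $Q$. They are positive and nondecreasing, and $E_0(t)\ge Q(t)$ for $t\ge0$. We claim that

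$$|E_1(x)-E_0(x)|\le b^{-5}E_0(|x|)\qquad(x\in\mathbb C). \tag{12}$$

Let $\mathcal O$ be the union of the open discs $|x-\xi_\nu|<6r_\nu$. Suppose first that $x\notin\mathcal O$. Every old or new root $w$ of cluster $\nu$ satisfies $|w-\xi_\nu|\le|x-\xi_\nu|/2$. Expand

$$\log\Big(1-\frac{w-\xi_\nu}{x-\xi_\nu}\Big)$$

in its power series. The first $J$ terms cancel between the old and new roots of the cluster. The remaining terms, summed over all clusters, have modulus at most $2b\,2^{-J}\le2b^{-6}$. Hence $|E_1-E_0|\le b^{-5}|E_0|$ outside $\mathcal O$, which proves (12) there.

Next, $-\log|Q(x)|$ and $-b\log|x|$ are positive harmonic functions in the disc $|x-\xi_\nu|<1-|\xi_\nu|$, and they agree at its centre. Harnack's inequality at one tenth of the radius gives

$$-\log|Q(x)|\ge(9/11)^2\,b\log(1/|x|)\qquad(x\in\overline{\mathcal O}).$$

So $|P_0|\le2|x|^{b/2}$ on $\overline{\mathcal O}$. The estimate outside $\mathcal O$ then gives $|P_1|\le4|x|^{b/2}$ on $\partial\mathcal O$. This bound extends to $\mathcal O$, because $\log|P_1|-\frac b2\log|x|$ is subharmonic away from $0$.

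On $\mathcal O$ we have $1-|x|\ge0.9\Delta$. Thus $|x|^{b/4}\le b^{-9}$ and $|1-x|\ge1/b$. Jensen's inequality gives $Q(|x|)\ge|x|^{Q'(1)}\ge|x|^{b/4}$. It follows that

$$|E_1(x)-E_0(x)|\le6b|x|^{b/2}\le6b^{-8}E_0(|x|),$$

which completes the proof of (12).

*Step 4: recovering a probability distribution.* The $e_j$ are the first $b$ coefficients of $Q(x)(1+x+\dots+x^{b-1})$. They form a log-concave sequence, because convolution preserves log-concavity of positive finite sequences [14]. For each $j$, there is therefore a $t>0$ with $e_jt^j=\max_le_lt^l\ge E_0(t)/b$.

Let $e_j'$ be the coefficients of $E_1$. Cauchy's estimate on $|x|=t$, together with (12), gives

$$|e_j'-e_j|\le b^{-4}e_j .$$

Put $\gamma=1+b^{-3}$ and $E_2(x)=\gamma^{1-b}E_1(\gamma x)$. Since $\gamma(1-b^{-4})>1+b^{-4}$, the monic polynomial $E_2$ has positive, strictly increasing coefficients. Hence

$$(x-1)E_2(x)=x^b-q(x)$$

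for a pgf $q$ with $\deg q<b$ and $q(0)>0$. Moreover, $E_2(1)\ge(1-2b^{-2})E_0(1)$ and $E_0(1)=b-Q'(1)$. Thus

$$q'(1)=b-E_2(1)\le Q'(1)+2/b\le\rho b .$$

By Lemma 4.1, $(x-1)E_2(x)$ is a root polynomial at traffic intensity $\rho$. It has $O(L^3/\rho)$ distinct roots. ∎

## 7. Bounded groups and phase-type service

Many roots can coincide only if $K$ has many zeros. The next bound is an analogue in the disc of the Mason–Stothers inequality [15]. Its case $n_K=0$ recovers the familiar criterion for distinct roots; compare [3, 4].

**Theorem 7.1.** *Suppose that $K$ is analytic in a neighbourhood of the closed unit disc and has $n_K$ distinct zeros in that disc. Then $k\ge b-n_K$.*

**Proof.** Choose $t>1$ so close to $1$ that $K(t)<t^b$ and $K$ has no zeros in $1<|x|\le t$. Put $\psi=x^b/K$. Choose $\sigma\in(1,t^b/K(t))$ that is not the modulus of a critical value of $\psi$ in $|x|\le t$.

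The set $\Omega=\{|x|<t:|\psi(x)|<\sigma\}$ has smooth boundary and compact closure in $|x|<t$. Each component maps properly onto the disc of radius $\sigma$, so it contains a zero of $\psi$. The only zero is $0$, of order $b$. Thus $\Omega$ is connected and the map has degree $b$.

If $\Omega$ has $h$ holes, the Riemann–Hurwitz formula gives

$$1-h\le b-(b-1)-\sum_i(m_i-1).$$

Hence $h\ge b-k$. In each hole $|\psi|\ge\sigma$, with equality on the boundary. By the maximum principle, each hole contains a pole of $\psi$, that is, a zero of $K$. So $h\le n_K$. ∎

**Corollary 7.2.** *Suppose that groups have size at most $g_{\max}$ and that $S_b^*$ has radius of convergence greater than $1$. Then*

$$k\ge b\Big(1-\frac{\rho\,g_{\max}}{\bar\lambda\,\bar g}\Big).$$

*If the service time of a full batch is discrete phase type of order $\nu$, then also $k\ge b-\nu g_{\max}$.*

**Proof.** The polynomial $A$ maps the closed unit disc into $|z-\bar\lambda|\le\lambda$, where $p(z)\ge\bar\lambda/\lambda$ for $z\ne1$. By (2), $S_b^*$ has at most $\lambda s_b/\bar\lambda=\rho b/(\bar\lambda\bar g)$ zeros there. In the phase-type case, it has at most $\nu$ zeros altogether. Each zero has at most $g_{\max}$ preimages under $A$. Now apply Theorem 7.1. ∎

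## 8. Numerical illustration

All values below are exact.

**Example 1.** Let $b=3$, $\lambda=3/4$, $G(x)=x$ and $S_3^*(z)=z$. Then $\rho=1/4$ and

$$D(x)=x^3-\tfrac34x-\tfrac14=(x-1)\big(x+\tfrac12\big)^2 .$$

Root substitution and normalization give two equations for three unknowns.

**Example 2.** For $b\ge3$, the polynomial $(x+1/(b-1))^{b-1}$ has nondecreasing coefficients, and its last two are equal. Hence

$$(x-1)\Big(x+\frac1{b-1}\Big)^{b-1}=x^b-K(x)$$

for a pgf $K$ of degree $b-2$. For $b=4$, it is realized by $\lambda=26/27$, $G(x)=(4x+9x^2)/13$ and $S_4^*(z)=z$, with $\rho=11/27$.

These queues have only two distinct inner roots and attain equality in Theorem 7.1. Their traffic intensity is $1-b^{-1}(1+1/(b-1))^{b-1}$, which tends to $1$. So the lower bound in Theorem 6.1 cannot hold with a constant uniform in $\rho$ and $b$.

**Example 3.** The second numerical example of [8] has $b=25$, $\lambda=0.1$ and negative binomial service. Here $S_b^*$ vanishes only at $0$, while $|A(x)|\ge0.8$ in the unit disc. Thus $n_K=0$, and all $25$ inner roots are simple, as assumed there.

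## 9. Conclusion

For the group-arrival batch-service queue at fixed traffic intensity $\rho$, with otherwise unrestricted distributions, the largest multiplicity of an inner root is asymptotic to $\sqrt\rho\,b$. The least number of distinct inner roots has order $(\log b)^3$. Both results hold for either vacation rule and for arbitrary service times of the smaller batches.

The two bounds on $N(b,\rho)$ agree up to an absolute factor for $\rho\le1/2$. We have not determined the leading constant or its behaviour as $\rho\uparrow1$. For a prescribed arrival process, Theorems 5.1 and 5.2 give the linear order of the largest multiplicity, but not its constant.
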